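# Learning the Inverse Temperature of Ising Models under Exponentially Unlikely Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sample estimation of the inverse temperature of an $n$-spin Ising model conditioned on a $k$-CNF formula. Earlier guarantees limit the number of clauses in which a variable may occur. We impose no such limit, and assume only that the unconstrained model satisfies the formula with probability at least $e^{-L}$.

For every bounded-degree interaction graph and $4\le k\le\sqrt n$, the minimax error is of order

$$\frac1{\sqrt n}+\frac{k\sqrt L}{n}\quad\text{if } L\le \frac{cn}{k},\qquad\qquad \sqrt{\frac Ln}\quad\text{if } \frac{Cn}{k}\le L\le n.$$

Truncation is therefore free up to $L\approx n/k^2$, and at $L\approx n/k$ the error jumps from $\sqrt{k/n}$ to $1/\sqrt k$. Below the jump, maximum pseudolikelihood is optimal. If the formula is hidden from the learner, the minimax error is of order $n^{-1/2}+\min\{kL/n,\sqrt{L/n}\}$. Our analysis replaces the Lovász Local Lemma with the satisfiability coding lemma. We also obtain a nearly parametric rate for constraints of constant depth and polynomial size.

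**Contents.** 1 Introduction · 2 Preliminaries · 3 Learning without a Degree Bound · 4 Matching Lower Bounds · Conclusion and Future Work · A–C Omitted Proofs · D Applications

## 1 Introduction

The Ising model describes binary responses that interact along the edges of a network. Networks are usually observed only once, so one would like to recover the interaction strength $\beta$ from a single configuration. On graphs of bounded degree, Besag's pseudolikelihood [Bes75] does this with error $O(1/\sqrt n)$ at every fixed temperature [Cha07].

Hard constraints can destroy this guarantee. If the feasible set $S$ is a single point, the sample says nothing about $\beta$. Chauhan and Panageas [CP25] showed that estimation remains possible when $S$ is the solution set of a $k$-SAT formula in which each variable occurs at most $d$ times, provided $k\gtrsim\Delta^3\log(d^2k)$. Here $\Delta$ is the degree of the graph. They point out that every set is described by a formula once the number of clauses is unrestricted, and that their algorithm tolerates a set $S$ that is a tiny part of the hypercube.

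These two observations suggest measuring the constraints differently. In truncated statistics, the usual parameter is the *survival probability* $e^{-L}$, the mass that the unconstrained model gives to $S$. A change of measure yields error $O(\sqrt{L/n})$ for any set. However, formulas of fixed width and degree can have $L$ proportional to $n$. In that case this bound is vacuous, although [CP25] obtains the parametric rate. Either the degree or the width of the formula must account for the difference.

> *If only the width of the constraints is bounded, how unlikely can they be before one sample stops revealing the temperature?*

### 1.1 Our Results

We answer this question up to constant factors, whether the formula is known or hidden.

**Theorem 1.1 (Informal Version of Theorem 3.1).** *Fix a graph of bounded degree and let $4\le k\le\sqrt n$. Over all $k$-CNF formulas with survival probability at least $e^{-L}$, the minimax error has the following order. The first three rows assume $L\le cn/k$.*

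| Range of $L$ | Formula known | Formula hidden |
|---|---|---|
| $1\le L\le \sqrt n/k$ | $1/\sqrt n$ | $1/\sqrt n$ |
| $\sqrt n/k\le L\le n/k^2$ | $1/\sqrt n$ | $kL/n$ |
| $n/k^2\le L\le cn/k$ | $k\sqrt L/n$ | $\sqrt{L/n}$ |
| $Cn/k\le L\le n$ | $\sqrt{L/n}$ | $\sqrt{L/n}$ |

*Every entry is attained in nearly linear time.*

**Remark (The jump).** For fixed large $k$, the error is $O(1/\sqrt n)$ down to survival probability $e^{-cn/k}$. At $e^{-Cn/k}$, consistent estimation is impossible. For $k=n^{1/4}$, the parametric rate lasts until $L\approx n^{1/2}$, and at $L\approx n^{3/4}$ the error jumps from $n^{-3/8}$ to $n^{-1/8}$.

**Remark (Bounded-degree formulas).** The local lemma condition gives $L\le 2n/k^2$, which is, up to a constant, the range where truncation is free. Under the hypothesis of [CP25], our bound is $O(\Delta^2/\sqrt n)$ in place of $O(\Delta^3/\sqrt n)$. See Appendix D.1.

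### 1.2 Technical Overview

The pseudolikelihood uses only those spins that can be flipped without leaving $S$. Call the other spins *frozen*. A coding argument shows that $N$ frozen spins cost a factor $e^{-\Omega(N/k)}$ in survival probability. Hence a sample has $O(kL)$ frozen spins, and the objective is strongly convex when $kL\le cn$.

The gradient is harder to control, because without a degree bound one flip can freeze arbitrarily many spins. We count these events in reverse. A frozen spin can be released by at most $k-1$ single flips, and reversing a flip changes probabilities by a bounded factor. The gradient therefore has variance $O(n+k^2L)$.

Three constructions show that this analysis is tight. Random constraints on tuples of edges create a potential well for the energy, whose curvature accounts for the term $k^2L$. A one-sided version of the well imitates a change of temperature when the formula is hidden. Finally, modular constraints fix the energy exactly at cost $L=O(n/k)$.

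### 1.3 Related Work

One-sample estimation without constraints is developed in [Cha07, DDDK21]. Hard constraints were considered in [BR21], and $k$-SAT constraints on a product measure in [GKK24, GGZ25]. The revised version of [GGZ25] reaches the local lemma threshold for product measures, with constants depending on $d$ and $k$. The closest work is [CP25], whose model and estimator we use. All these $k$-SAT guarantees require a degree bound.

Survival probability is a standard parameter in estimation from many truncated samples [DGTZ18, KTZ19]. For Boolean product measures, [FKT20] introduced fatness, a flippability condition, and [CP26] goes beyond it using moves on several coordinates. We know of no earlier one-sample minimax rates in terms of width and survival probability.

Several tools come from circuit complexity. Lemma 3.6 adapts the satisfiability coding lemma [PPZ99] to Gibbs measures; for the uniform measure, see also [Tra09]. Our random formulas resemble Talagrand's [Tal96], and weighting a formula by its mass is the usual planting device [AC08].

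Lecomte and Ramakrishnan [LR26] recently built depth-three circuits of size $2^{O(\sqrt n)}$ for Majority from CNFs that certify Hamming weights. Lemma 4.2 is a width-$k$ form of such a certificate. We include a proof, but the credit for this phenomenon is theirs.

## 2 Preliminaries

### 2.1 Notation

Let $G$ be a graph on $[n]$ with $M$ edges and interaction matrix $A$. Put

$$H(\sigma)=\tfrac12\sigma^\top A\sigma,\qquad m_i(\sigma)=\sum_jA_{ij}\sigma_j,\qquad \mu_\beta(\sigma)\propto e^{\beta H(\sigma)}\quad\text{on }\{\pm1\}^n.$$

The factor $\frac12$ makes the single-site conditionals agree with those used in [CP25].

A $k$-CNF $\Phi$ is any conjunction of clauses, each on at most $k$ distinct variables. Any conjunction of conditions on at most $k$ spins each can be written this way. We write $S$ for the solution set and $P_{\beta,S}=\mu_\beta(\cdot\mid S)$.

Let $\sigma^i$ be $\sigma$ with spin $i$ flipped. For $\sigma\in S$, let $e_i(\sigma)=\mathbf 1\{\sigma^i\in S\}$, and let $N(\sigma)=\sum_i(1-e_i(\sigma))$ be the number of frozen spins.

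**Assumption 1.** The graph has no isolated vertices and has maximum degree at most $\Delta$. The matrix $A$ is symmetric, equals $\pm1/\Delta$ on edges, and is zero elsewhere. The parameter lies in $[-B,B]$, where $B>0$.

This assumption holds throughout. It gives $|m_i|\le1$ and $n/2\le M\le n\Delta/2$. We set $\lambda=1/(1+e^{2B})$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $B$ and $\Delta$.

A pair $(\beta,\Phi)$ is *admissible* if $|\beta|\le B$, $\Phi$ is a $k$-CNF, and $\mu_\beta(S)\ge e^{-L}$. Let $\mathcal R(k,L)$ be the infimum of all $\varepsilon$ for which some estimator $\hat\beta(A,\Phi,\sigma)$ satisfies

$$P_{\beta,S}\big[|\hat\beta-\beta|\le\varepsilon\big]\ge0.99\qquad\text{for every admissible }(\beta,\Phi).$$

Define $\mathcal R^{\rm hid}(k,L)$ in the same way for estimators that are not given $\Phi$. Then $\mathcal R\le\mathcal R^{\rm hid}$, and both are nondecreasing in $k$.

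### 2.2 Maximum Pseudo-Likelihood Estimation

The maximum pseudolikelihood estimator (MPLE) $\hat\beta$ minimizes

$$\phi(\beta)=\sum_i e_i\big(\log(2\cosh\beta m_i)-\beta m_i\sigma_i\big)$$

over $[-B,B]$. The first two derivatives of $\phi$ are

$$\phi_1(\beta)=\sum_ie_im_i(\tanh\beta m_i-\sigma_i),\qquad \phi_2(\beta)=\sum_i\frac{e_im_i^2}{\cosh^2\beta m_i}.$$

Replacing every $e_i$ by $1$ defines $\tilde\phi$, $\tilde\phi_1$, $\tilde\phi_2$ and the *blind* estimator $\tilde\beta$, which does not use $\Phi$.

### 2.3 An Auxiliary Lemma

Let $\psi(\beta)=\log\mathbb E_{\mu_0}e^{\beta H}$. This function is convex, with $\psi'(\beta)=\mathbb E_{\mu_\beta}H$, $\psi''(\beta)=\operatorname{Var}_{\mu_\beta}H$ and $\psi'(0)=0$.

**Lemma 2.1.**

1. *Under $\mu_\beta$ with $|\beta|\le B$, a spin takes each value with probability at least $\lambda$, given any set of other spins.*
2. *For an admissible pair, $P_{\beta,S}\le e^L\mu_\beta$.*
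3. *For all $\beta$, $0\le\psi(\beta)\le\beta^2n/2$.*
4. *If $\mu_0(S)\ge e^{-L/2}$, there is a sign $\eta$ such that $\mu_\beta(S)\ge e^{-L}$ whenever $0\le\eta\beta\le\sqrt{L/n}$.*

*Proof.* Part 1 holds given all other spins because $|m_i|\le1$, and the general case follows by averaging. Part 2 is immediate.

For part 3, write $H=\sum_j\sigma_j\sum_{i<j}A_{ij}\sigma_i$. Integrating out $\sigma_n,\dots,\sigma_1$ gives $e^{\psi(\beta)}\le(\cosh\beta)^n\le e^{\beta^2n/2}$. The lower bound is Jensen's inequality.

For part 4, choose $\eta$ with $\eta\,\mathbb E_{0,S}H\ge0$. Jensen's inequality and part 3 give
$$\mu_\beta(S)=\mu_0(S)\,e^{-\psi(\beta)}\,\mathbb E_{0,S}e^{\beta H}\ge e^{-L/2-\beta^2n/2}\ge e^{-L}.\qquad\square$$

## 3 Learning without a Degree Bound

**Theorem 3.1 (Main result).** *Let $n>4096$, $4\le k\le\sqrt n$ and $1\le L\le n$. For every $A$ satisfying Assumption 1:*

*(a) if $kL\le\lambda^2n/(200\Delta)$, then $\mathcal R(k,L)\asymp n^{-1/2}+k\sqrt L/n$;*

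*(b) if $kL\ge26\Delta n$, then $\mathcal R(k,L)\asymp\sqrt{L/n}$;*

*(c) in all cases, $\mathcal R^{\rm hid}(k,L)\asymp n^{-1/2}+\min\{kL/n,\sqrt{L/n}\}$.*

*For $k>\sqrt n$, both errors are of order $\sqrt{L/n}$.*

The blind estimator attains the rates in (b) and (c). The MPLE attains the rate in (a), by the following explicit bound.

**Theorem 3.2.** *Let $(\beta^*,\Phi)$ be admissible for some $k\ge1$ and $L\ge0$. Put $\kappa=\max\{k,\Delta\}$ and suppose that $\kappa(L+1)\le\lambda^2n/100$. For every $\delta>0$, with probability at least $1-\delta-2e^{-\lambda^2n/(10\kappa)}$,*

$$|\hat\beta-\beta^*|\le\frac{8\Delta^2\cosh^2B}{\lambda n}\sqrt{\frac{(6+2B)n+2k^2L/\lambda^2}{\delta}}.$$

**Remark (The algorithm).** One pass over $\Phi$ finds the frozen spins, as do $n$ membership queries to $S$. One pass over $G$ finds the fields $m_i$. Bisection on the monotone function $\phi_1$ then locates $\hat\beta$ to within $1/n$ in $O(\log n)$ evaluations. Neither $k$ nor $L$ has to be known.

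### 3.1 Roadmap for proving Theorem 3.2

We use the two-derivative scheme of [Cha07].

**Lemma 3.3.** *If $\phi_2\ge\gamma>0$ on $[-B,B]$, then $|\hat\beta-\beta^*|\le|\phi_1(\beta^*)|/\gamma$. The same holds for $\tilde\phi$ and $\tilde\beta$.*

*Proof.* If $\hat\beta>\beta^*$, optimality gives $\phi_1(\hat\beta)\le0$. Hence $\gamma(\hat\beta-\beta^*)\le\phi_1(\hat\beta)-\phi_1(\beta^*)\le|\phi_1(\beta^*)|$. The other case is symmetric. $\square$

In the rest of this section, $(\beta^*,\Phi)$ is admissible, and $P$ and $\mathbb E$ refer to $P_{\beta^*,S}$. The proofs are in Appendices A and B.

### 3.2 Analysis of the First Derivative

The formula enters the variance of the gradient only through its width and the expected number of frozen spins.

**Lemma 3.4.** $\ \mathbb E\,\phi_1(\beta^*)^2\le(6+2B)n+(2k/\lambda)\,\mathbb EN$.

### 3.3 Second Derivative Bound

**Lemma 3.5.** *Under the hypothesis of Theorem 3.2, with probability at least $1-2e^{-\lambda^2n/(10\kappa)}$,*
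$$\min_{|\beta|\le B}\phi_2(\beta)\ge\frac{\lambda n}{8\Delta^2\cosh^2B}.$$

A spin contributes to $\phi_2$ if it is flippable and its field is nonzero. We treat these requirements separately.

#### 3.3.1 Flippability from Survival

**Lemma 3.6.** *We have $\mathbb E\,e^{\lambda N/k}\le e^L$. In particular, $\mathbb EN\le kL/\lambda$ and $P[N\ge x]\le e^{L-\lambda x/k}$ for every $x$.*

Thus all but $2kL/\lambda$ coordinates are $\frac12$-fat in the sense of [FKT20], meaning that they are flippable with probability at least $\frac12$.

#### 3.3.2 Nonzero Magnetizations

For $I\subseteq[n]$, let $Z_I=\#\{i\in I:m_i\ne0\}$. A nonzero field satisfies $|m_i|\ge1/\Delta$.

**Lemma 3.7.** *For every $I\subseteq[n]$, $\ P[Z_I\le\lambda|I|/4]\le e^{L-\lambda|I|/(4\Delta)}$.*

## 4 Matching Lower Bounds

In this section, $n>4096$, $4\le k\le\sqrt n$ and $1\le L\le n$. Each construction works on the given graph with the given signs. The proofs are in Appendix C.

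The first construction narrows the distribution of the energy, which is the sufficient statistic for $\beta$.

**Lemma 4.1.** $\ \mathcal R(k,L)\gtrsim n^{-1/2}+k\sqrt L/n$.

The second removes the fluctuations of the energy entirely. Fixing the energy separately on blocks of $k/2$ edges gives only $L=O(n\log k/k)$. Certificates of the kind found in [LR26] remove the logarithm.

**Lemma 4.2.** *There is a $k$-CNF with $\mu_0(S)\ge e^{-13\Delta n/k}$ such that $H$ is constant on $S$. Consequently, $\mathcal R(k,L)\gtrsim\sqrt{L/n}$ when $kL\ge26\Delta n$.*

The third makes a constrained model at infinite temperature resemble an unconstrained model at finite temperature.

**Lemma 4.3.** $\ \mathcal R^{\rm hid}(k,L)\gtrsim\min\{kL/n,\sqrt{L/n}\}$.

Together with $\mathcal R\le\mathcal R^{\rm hid}$, these lemmas give all the lower bounds in Theorem 3.1. For $k>\sqrt n$, apply Lemma 4.1 with width $\lfloor\sqrt n\rfloor$.

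## Conclusion and Future Work

On graphs of bounded degree, clause width and survival probability determine the one-sample minimax rate, outside a constant-factor window around $L=n/k$. No bound on the degree of the formula is needed.

We leave three questions open. (i) Does the jump occur at a sharp value of $kL/n$? (ii) What are the optimal rates when $\Delta$ grows? Our bounds match only for fixed $\Delta$. (iii) What is the optimal rate for the constant-depth constraints of Appendix D.2, and can it be attained efficiently?

## A Omitted Proofs of Sections 3.2 and 3.3

Call a clause *critical* for $i$ at $\sigma$ if the literal of $i$ is its only true literal. A spin of $\sigma\in S$ is frozen exactly when it has a critical clause.

### A.1 Proof of Lemma 3.4

Put $Y_i=m_i(\sigma_i-\tanh\beta^*m_i)$ and $X=\sum_ie_iY_i=-\phi_1(\beta^*)$. Note that $|Y_i|\le2$.

On $S$, the indicator $e_j$ is a function of $\sigma_{-j}$. When $e_j=1$, the variable $Y_j$ has mean zero given $\sigma_{-j}$, and $X(\sigma)+X(\sigma^j)$ is a function of $\sigma_{-j}$. Reading terms with $e_j=0$ as zero, we obtain

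$$\mathbb EX^2=\frac12\sum_j\mathbb E\big[e_jY_j\,(X(\sigma)-X(\sigma^j))\big]\le\sum_j\mathbb E\big[e_j\,|X(\sigma)-X(\sigma^j)|\big].\tag{1}$$

When $e_j=1$,

$$|X(\sigma)-X(\sigma^j)|\le\sum_i|Y_i(\sigma)-Y_i(\sigma^j)|+2\sum_i|e_i(\sigma)-e_i(\sigma^j)|.\tag{2}$$

In the first sum, the term $i=j$ is at most $2$. For $i\ne j$, the field $m_i$ moves by $2|A_{ij}|$, and $x\mapsto x(\sigma_i-\tanh\beta^*x)$ is $(2+B)$-Lipschitz on $[-1,1]$. So the first sum is at most $6+2B$.

For the second sum, let
$$D_{ij}=\{\sigma\in S:\ e_j(\sigma)=1,\ e_i(\sigma)=0,\ e_i(\sigma^j)=1\}.$$
Suppose $i$ is frozen at $\sigma$, and fix a critical clause for it. Flipping a variable outside this clause leaves it critical. Hence $\sigma\in D_{ij}$ for at most $k$ values of $j$, and $\sum_{i,j}P[D_{ij}]\le k\,\mathbb EN$.

The map $\sigma\mapsto\sigma^j$ is a bijection from $\{\sigma\in S:e_j(\sigma)=1,\ e_i(\sigma)=1,\ e_i(\sigma^j)=0\}$ onto $D_{ij}$. It changes probabilities by a factor of at most $e^{2B}$. Therefore

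$$\sum_{i,j}\mathbb E\big[e_j\,|e_i(\sigma)-e_i(\sigma^j)|\big]\le(1+e^{2B})\,k\,\mathbb EN=\frac k\lambda\,\mathbb EN.$$

Substituting (2) into (1) proves the lemma. $\square$

### A.2 Proof of Lemma 3.6

Fix an ordering $\pi$ of the variables. Call $i$ *forced* at $\sigma$ if it is the last variable of some clause whose other literals are all false. This depends only on the spins that precede $i$. Let $F_\pi(\sigma)$ be the number of forced variables.

Define a probability measure $Q_\pi$ by generating the spins in the order $\pi$. A forced spin takes the value that satisfies the first clause forcing it. Every other spin is drawn from $\mu_{\beta^*}$, conditioned on the earlier spins.

A solution $\sigma\in S$ agrees with every forced choice along its own path. Thus $Q_\pi(\sigma)$ is the chain-rule product for $\mu_{\beta^*}(\sigma)$ with the forced factors deleted. Each deleted factor is at most $1-\lambda\le e^{-\lambda}$ by Lemma 2.1(1). It follows that

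$$\sum_{\sigma\in S}\mu_{\beta^*}(\sigma)\,e^{\lambda F_\pi(\sigma)}\le\sum_{\sigma\in S}Q_\pi(\sigma)\le1.$$

Now let $\pi$ be uniformly random. A frozen spin comes last in a fixed critical clause with probability at least $1/k$, so $\mathbb E_\pi F_\pi(\sigma)\ge N(\sigma)/k$. By Jensen's inequality,
$$\sum_{\sigma\in S}\mu_{\beta^*}(\sigma)\,e^{\lambda N(\sigma)/k}\le1.$$
Dividing by $\mu_{\beta^*}(S)$ gives the first claim. The other two follow from Jensen's and Markov's inequalities. $\square$

### A.3 Proof of Lemma 3.7

Reveal $\sigma\sim\mu_{\beta^*}$ in the order $1,\dots,n$. Let $I_j$ consist of those $i\in I$ whose largest neighbor is $j$. These sets partition $I$, and $|I_j|\le\Delta$. The count $Z_{I_j}$ is determined at step $j$.

Given $\sigma_1,\dots,\sigma_{j-1}$, each field $m_i$ with $i\in I_j$ vanishes for at most one value of $\sigma_j$. So the conditional mean of $Z_{I_j}$ is at least $\lambda|I_j|$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-Z_{I_j}/\Delta}$ is at most $e^{-\lambda|I_j|/(2\Delta)}$.

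Multiplying over $j$ gives $\mathbb E_{\mu_{\beta^*}}e^{-Z_I/\Delta}\le e^{-\lambda|I|/(2\Delta)}$. Apply Markov's inequality and Lemma 2.1(2). $\square$

### A.4 Proof of Lemma 3.5

For all $|\beta|\le B$ we have $\phi_2(\beta)\ge(Z_{[n]}-N)/(\Delta^2\cosh^2B)$. By Lemmas 3.6 and 3.7, each of the events $\{N\ge\lambda n/8\}$ and $\{Z_{[n]}\le\lambda n/4\}$ has probability at most
$$e^{L-\lambda^2n/(8\kappa)}\le e^{-\lambda^2n/(10\kappa)}.$$
Outside these events, $Z_{[n]}-N\ge\lambda n/8$. $\square$

## B Proof of Theorem 3.2 and the Upper Bounds in Theorem 3.1

### B.1 The MPLE

Lemmas 3.4 and 3.6 give

$$\mathbb E\,\phi_1(\beta^*)^2\le(6+2B)n+2k^2L/\lambda^2.\tag{3}$$

Markov's inequality and Lemmas 3.3 and 3.5 now prove Theorem 3.2.

In Theorem 3.1(a), we have $\kappa(L+1)\le2\Delta kL\le\lambda^2n/100$. In particular, $\lambda^2n/\kappa\ge100$. Theorem 3.2 with $\delta=0.005$ gives the upper bound, with failure probability at most $0.005+2e^{-10}$.

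### B.2 The Blind Estimator

We show that for every $k$ and $1\le L\le n$, with probability at least $0.99$,

$$|\tilde\beta-\beta^*|\lesssim\min\big\{n^{-1/2}+kL/n,\ \sqrt{L/n}\big\}.\tag{4}$$

This implies all the remaining upper bounds.

If $L+7>\lambda n/(4\Delta)$, the right side of (4) is bounded below by a constant, and $|\tilde\beta-\beta^*|\le2B$ suffices. Otherwise, Lemma 3.7 gives $\tilde\phi_2\ge\lambda n/(4\Delta^2\cosh^2B)$ on $[-B,B]$, except with probability $e^{-7}$. We now bound the gradient in two ways.

First, $|\tilde\phi_1-\phi_1|\le2N$. By (3) and Lemma 3.6, we get $|\tilde\phi_1(\beta^*)|\lesssim\sqrt n+kL$, except with probability $0.002+e^{-7}$.

Second, partition $[n]$ into $\Delta+1$ independent sets. Under $\mu_{\beta^*}$, condition on the spins outside one of these sets. The variables $Y_i$ inside it are then independent and centered, and each ranges over an interval of length at most $2$. Hoeffding's lemma within each set and Hölder's inequality across the sets give
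$$\mathbb E_{\mu_{\beta^*}}e^{\theta\tilde\phi_1(\beta^*)}\le e^{(\Delta+1)\theta^2n/2}\qquad\text{for all real }\theta.$$
By Lemma 2.1(2), we have $|\tilde\phi_1(\beta^*)|\le\sqrt{2(\Delta+1)n(L+7)}$ under $P$, except with probability $2e^{-7}$.

The failure probabilities sum to less than $0.01$, and Lemma 3.3 gives (4). $\square$

## C Omitted Proofs of Section 4

We use the two-point method. Suppose that two laws of the estimator's input are within total variation distance $1/2$, and that they are mixtures of admissible instances with parameters $0$ and $\beta$ respectively. Then the minimax error is at least $|\beta|/2$. Otherwise the two success events would be disjoint, which would force a distance of at least $0.98$. Recall also that a $\chi^2$-divergence of at most $1$ implies a distance of at most $1/2$.

Call an edge $ij$ *aligned* if $A_{ij}\sigma_i\sigma_j>0$, and let $u(\sigma)$ be the fraction of aligned edges. Then
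$$H=\frac M\Delta(2u-1).$$
Under $\mu_0$ the alignments are pairwise independent, so $u$ has mean $1/2$ and variance $1/(4M)$.

Let $t\le k/2$. A *random upper constraint* draws $t$ independent uniform edges and requires that they are not all aligned. A *random lower constraint* requires instead that at least one is aligned. Each involves at most $k$ spins. A fixed $\sigma$ violates them with probabilities $u^t$ and $(1-u)^t$ respectively.

### C.1 Proof of Lemma 4.1

Start with the empty formula and $\beta=\min\{B,1/(2\sqrt n)\}$. By Lemma 2.1(3),
$$1+\chi^2(\mu_\beta\|\mu_0)=e^{\psi(2\beta)-2\psi(\beta)}\le e^{1/2}.$$
Hence

$$\mathcal R(k,L)\gtrsim n^{-1/2}.\tag{5}$$

Since $k\le\sqrt n$, this settles the case $L<256$. For $L\ge256$, put
$$t=\lfloor k/2\rfloor\ge2,\qquad a=L/4\ge64,\qquad w=\frac1{t\sqrt a}\le\frac1{8t}.$$

*Step 1: the center of the well.* Choose $v\in\mathbb R$ to maximize $\omega=\mu_0(|u-v|\le w)$. By Chebyshev's inequality, the interval $|u-1/2|\le M^{-1/2}$ has mass at least $3/4$. Since $t\le\sqrt M$, this interval is covered by $\lceil\sqrt a\rceil$ intervals of length $2w$. Therefore
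$$\omega\ge\frac1{2\sqrt a}\ge\frac1{2\sqrt n}.$$
If $v\notin[1/4,3/4]$, then $\omega\le\mu_0(|u-1/2|\ge1/8)\le32/n$, which is impossible for $n>4096$. So $v\in[1/4,3/4]$. Write $z=(u-v)/w$.

*Step 2: the random formula.* Independently take $\mathrm{Poisson}(av^{1-t})$ random upper constraints and $\mathrm{Poisson}(a(1-v)^{1-t})$ random lower constraints. A fixed $\sigma$ satisfies all of them with probability $e^{-V(u)}$, where

$$V(u)=av\Big(\frac uv\Big)^t+a(1-v)\Big(\frac{1-u}{1-v}\Big)^t.$$

We have $V(v)=a$, $V'(v)=0$, and

$$V''(u)=at(t-1)\left[\frac1v\Big(\frac uv\Big)^{t-2}+\frac1{1-v}\Big(\frac{1-u}{1-v}\Big)^{t-2}\right].$$

One of the ratios $u/v$ and $(1-u)/(1-v)$ is at least $1$, so $V''\ge1/(2w^2)$ on $[0,1]$. When $|z|\le1$, both ratios are at most $1+1/(2t)$, so $V''\le\frac{16}3e^{1/2}/w^2\le10/w^2$. Consequently,

$$V\ge a+z^2/4\ \text{ everywhere},\qquad V\le a+5\ \text{ when }|z|\le1.\tag{6}$$

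*Step 3: fixing the formula.* Let $W=\mu_0(S)$ and $U=\mathbb E_{\mu_0}[\mathbf 1_Se^{|z|}]$. Let $\overline W$ and $\overline U$ be their means over the random formula. By the choice of $v$, each set $\{|z-2j|\le1\}$ has $\mu_0$-mass at most $\omega$. So (6) gives

$$\overline W\ge\omega e^{-a-5},\qquad \overline U\le\omega e^{-a}\sum_{j\in\mathbb Z}\ \max_{|y-2j|\le1}e^{|y|-y^2/4}=C_0\,\omega e^{-a},$$

where $C_0$ is an absolute constant.

The random variable $W-U\,\overline W/(2\overline U)$ has mean $\overline W/2$. Fix a formula on which it is at least its mean. For this formula,

$$\mu_0(S)\ge\frac{e^{-a-5}}{4\sqrt a}\ge e^{-L/2},\qquad \mathbb E_{0,S}\,e^{|z|}=\frac UW\le\frac{2\overline U}{\overline W}\le C_1:=2e^5C_0.$$

*Step 4: two close laws.* Let $\eta$ be the sign from Lemma 2.1(4). Fix $\theta>0$, depending only on $B$ and $\Delta$, with $\theta\le\min\{1/2,B\}/\Delta$ and $C_1^{4\theta}\le2$. Set $\beta=\eta\theta\Delta/(2Mw)$. Then

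$$\frac{\theta t\sqrt a}{n}\le|\beta|\le\frac{\theta\Delta t\sqrt a}{n}\le\min\{B,\sqrt{L/n}\}.$$

Thus $(0,\Phi)$ and $(\beta,\Phi)$ are both admissible, and $|\beta|\gtrsim k\sqrt L/n$.

The density of $P_{\beta,S}$ with respect to $P_{0,S}$ is proportional to $e^{\eta\theta z}$. Jensen's inequality gives $\mathbb E_{0,S}e^{2\eta\theta z}\le C_1^{2\theta}$ and $\mathbb E_{0,S}e^{\eta\theta z}\ge C_1^{-\theta}$. Hence $1+\chi^2(P_{\beta,S}\|P_{0,S})\le C_1^{4\theta}\le2$, and the two-point method applies. $\square$

### C.2 Proof of Lemma 4.2

Let $t=\lfloor k/4\rfloor\ge k/8$. Partition the edges into $\lceil M/t^2\rceil$ groups of at most $t^2$ edges each.

For every group and each modulus $q\in\{t,t+1\}$, split the group into $q$ blocks of at most $t$ edges, allowing empty blocks. Let $y_1,\dots,y_q$ count the aligned edges in these blocks. Draw fresh independent uniform shifts $r_1,\dots,r_q\in\mathbb Z_q$, and impose

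$$y_i+r_i\not\equiv y_j+r_j\pmod q\qquad\text{for all }i\ne j.$$

Each condition involves at most $4t\le k$ spins, so the result is a $k$-CNF.

If these conditions hold, the residues $y_i+r_i$ run through all of $\mathbb Z_q$. The number of aligned edges in the group is then congruent to $\binom q2-\sum_ir_i$ modulo $q$. The two moduli determine this number modulo $t(t+1)$. Since it lies in $[0,t^2]$, they determine it exactly. Hence $H$ is constant on $S$.

A fixed $\sigma$ passes the test for one group and one modulus with probability $q!/q^q\ge e^{-q}$. By averaging, some choice of shifts has

$$-\log\mu_0(S)\le(2t+1)\Big\lceil\frac M{t^2}\Big\rceil\le\frac{3M}t+3t\le\frac{12\Delta n}k+k\le\frac{13\Delta n}k.$$

For this formula, $P_{\beta,S}$ does not depend on $\beta$. If $kL\ge26\Delta n$, then $\mu_0(S)\ge e^{-L/2}$. By Lemma 2.1(4), the parameters $0$ and $\eta\min\{B,\sqrt{L/n}\}$ are both admissible, and the two-point method applies. $\square$

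### C.3 Proof of Lemma 4.3

By (5), we may assume $L\ge1024\Delta^2$. Put

$$c_0=\frac{\min\{1,B\}}{8000\Delta^2},\qquad t=\min\big\{\lfloor k/2\rfloor,\ \lceil\sqrt{n/L}\,\rceil\big\},\qquad\delta=\frac{c_0tL}n.$$

Then $\delta\gtrsim\min\{kL/n,\sqrt{L/n}\}$. From $t\le2\sqrt{n/L}$ we also obtain

$$t\le\frac{\sqrt n}{16\Delta},\qquad t\delta\le4c_0,\qquad\delta^2n\le4c_0^2L,\qquad\delta\le\min\Big\{B,\frac1{8\Delta}\Big\}.\tag{7}$$

*Step 1: the temperature to imitate.* Convexity and Lemma 2.1(3) give $0\le-\psi'(-\delta)\le\psi(-2\delta)/\delta\le2\delta n$. Thus $\int_{-\delta}^0\psi''\le2\delta n$, and some $\beta\in[-\delta,-\delta/2]$ has $\psi''(\beta)\le4n$. This $\beta$ also satisfies $-2\delta n\le\psi'(\beta)\le0$. Hence

$$v:=\mathbb E_{\mu_\beta}u=\frac12+\frac{\Delta\psi'(\beta)}{2M}\in\Big[\frac14,\frac12\Big],\qquad\operatorname{Var}_{\mu_\beta}u\le\frac{4\Delta^2}n.$$

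*Step 2: the random formula.* Set
$$a=\frac{2M|\beta|v}{\Delta t}\le\frac{n\delta}{2t}=\frac{c_0L}2,$$
and take $\mathrm{Poisson}(av^{-t})$ random upper constraints. A fixed $\sigma$ survives with probability $e^{-V(u)}$, where $V(u)=a(u/v)^t$. Expanding at $v$ gives

$$V(u)=a+\frac{at}v(u-v)+\rho(u)=a-\beta\big(H-\psi'(\beta)\big)+\rho(u),$$

with $\rho\ge0$ by convexity. Consequently,

$$\mu_0(\sigma)\,e^{-V(u)}=e^{\psi(\beta)-\beta\psi'(\beta)-a}\,\mu_\beta(\sigma)\,e^{-\rho(u)}.\tag{8}$$

With $\mu_\beta$-probability at least $3/4$, we have $|u-v|\le4\Delta/\sqrt n$. On this interval $u/v\le1+1/t$ by (7), so $V''\le44at^2$. There,
$$\rho\le\frac{352\Delta^2at^2}n\le176\Delta^2t\delta\le0.1.$$
It follows that $\mathbb E_{\mu_\beta}e^{-\rho}\ge\frac34e^{-0.1}\ge\frac23$.

*Step 3: planting.* Let $\overline W$ be the mean of $\mu_0(S)$ over the random formula. Let $\Pi$ be the law of the formula reweighted by $\mu_0(S)/\overline W$. Draw $\Phi\sim\Pi$, and then $\sigma\sim P_{0,S}$. By (8), the law of $\sigma$ is

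$$\frac{\mu_0\,e^{-V}}{\overline W}=\frac{\mu_\beta\,e^{-\rho}}{\mathbb E_{\mu_\beta}e^{-\rho}}\le\frac32\,\mu_\beta.$$

This law is within total variation distance $1/3$ of $\mu_\beta$.

It remains to enforce admissibility. By (7) and (8),
$$\overline W\ge\tfrac23e^{-a-2\delta^2n}\ge\tfrac23e^{-L/2}.$$
Therefore $\Pi[\mu_0(S)<e^{-L}]\le e^{-L}/\overline W<0.1$. Conditioning $\Pi$ on the complementary event moves the law of $\sigma$ by less than $0.1$.

We have found a mixture of admissible instances with parameter $0$ that lies within distance $1/2$ of $\mu_\beta$. The latter is the admissible instance with parameter $\beta$ and the empty formula. Hence $\mathcal R^{\rm hid}(k,L)\ge\delta/4$. $\square$

## D Applications

### D.1 Formulas of Bounded Degree

**Corollary D.1.** *Suppose that every clause has exactly $k\ge2$ literals and every variable occurs in at most $d$ clauses. Let $p=(1+e^{-2B})^{-k}$. If $epdk\le1$, then for every $|\beta|\le B$ the pair $(\beta,\Phi)$ is admissible with $L=2epdn/k\le2n/k^2$.*

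*Proof.* We use the following form of the local lemma [ES91]. Suppose that each of $J$ bad events has at most $D$ neighbors, and has probability at most $x(1-x)^D$ conditioned on avoiding any set of its non-neighbors. Then all the events are avoided with probability at least $(1-x)^J$.

By Lemma 2.1(1), a clause is violated with probability at most $(1-\lambda)^k=p$, given all spins outside it. It shares variables with at most $D=dk-1$ other clauses. For $x=ep\le1/(dk)$, we have $x(1-x)^D\ge p$. There are at most $nd/k$ clauses, so $\mu_\beta(S)\ge(1-ep)^{nd/k}\ge e^{-2epdn/k}$. $\square$

The hypothesis of [CP25] is
$$k\log(1+e^{-2B})\ge4\Delta^3\big(1+\log(d^2k+1)\big).$$
It implies $p\le(ed^2k)^{-4}$ and $k\ge\max\{\Delta,2/\lambda\}$. The value of $L$ in Corollary D.1 then satisfies $kL\le2n/(e^3k^4)\le\lambda^2n/200$. So Theorem 3.2 applies once $n\ge200k/\lambda^2$. It gives error $O(\Delta^2/\sqrt n)$ with probability $0.99$, with a constant depending only on $B$.

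### D.2 Constraints of Constant Depth

A $p$-random restriction independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform value. We use [HMS23, Theorem 1.1]. For AND/OR formulas of depth $D+1$ and size at most $s$, it gives $K=O_D((1+\log s)^D)$ such that, after a $p$-random restriction, the decision-tree depth is at least $r$ with probability at most $(pK)^r$. We take $K\ge1$.

**Theorem D.2.** *There is $c>0$, depending only on $B$ and $\Delta$, with the following property. Suppose that $S$ is defined by such a formula, that $\mu_{\beta^*}(S)\ge e^{-L}$, and that $1\le L\le cn/K$. Then a randomized estimator that knows $S$ has error $\lesssim\sqrt{K/n}$ with probability at least $0.99$.*

For constant depth and polynomial size, the error is $\mathrm{polylog}(n)/\sqrt n$ down to survival probability $e^{-n/\mathrm{polylog}(n)}$. We make no claim about running time. The proof partitions the hypercube into subcubes, as in [IMP12].

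*Proof.* Fix an independent set $I$ with $|I|\ge n/(\Delta+1)$. Form $R\subseteq I$ by keeping each element independently with probability $p=\lambda/(eK)$. Let $f$ be the indicator of $S$ with the spins outside $R$ fixed to their observed values. Choose a minimum-depth decision tree for $f$ by a fixed rule, and run it on $\sigma_R$. Let $T\subseteq R$ be the set of unqueried variables. The estimator minimizes the part of $\tilde\phi$ indexed by $T$.

*The tree is shallow.* Work first under $\mu_{\beta^*}$, conditioned on the spins outside $I$. The coordinates of the restriction on $I$ are independent. Each is free with probability $p$, and takes either sign with probability at least $(1-p)\lambda\ge(\lambda-p)/2$.

We can therefore generate this restriction in two stages. First, leave each coordinate untouched with probability $\lambda$, and otherwise fix it with a suitable bias. Second, apply a $(p/\lambda)$-random restriction to the untouched coordinates. The first stage increases neither size nor depth. So the tree has depth at least $r$ with probability at most $(pK/\lambda)^r=e^{-r}$. Since $P_{\beta^*,S}\le e^L\mu_{\beta^*}$, its depth under the truncated law is at most $L+8$, except with probability $e^{-7}$.

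*Many informative spins remain.* The proof of Lemma 3.7 uses only the mass of $S$, so that lemma applies here. Given $\sigma$, the count $Z_R$ is binomial with parameters $Z_I$ and $p$. For small enough $c$, Lemma 3.7 and a Chernoff bound give
$$Z_R\ge p\lambda|I|/8\ge2(L+8),$$
except with probability $0.004$. If the tree is also shallow, then
$$Q:=\sum_{i\in T}m_i^2\ge\frac{Z_R-L-8}{\Delta^2}\gtrsim\frac nK.$$

*Inside the leaf there is no truncation.* Condition on $R$, on the spins outside $R$, and on the leaf reached. The configurations consistent with this information form a subcube contained in $S$, with free coordinates $T$. Since $T$ is an independent set, its fields $m_i$ are fixed, and its spins are independent with means $\tanh\beta^*m_i$.

The gradient of the objective at $\beta^*$ thus has conditional mean zero and variance at most $Q$. Its second derivative is at least $Q/\cosh^2B$. By Chebyshev's inequality and the argument of Lemma 3.3, the error is at most $20\cosh^2B/\sqrt Q$, except with probability $1/400$. The three failure probabilities sum to less than $0.01$. $\square$
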